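# WORST-CASE EFFICIENCY OF SAMPLING FROM THE POSTERIOR PROBABILITY OF IMPROVEMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gaussian process-based search draws each new solution with density proportional to its probability of beating the incumbent. We ask what this sampling distribution guarantees by itself when evaluations are noise-free and the probabilities are exact posterior probabilities. The prior is arbitrary, and neither smoothness nor a floor on the density is assumed. Let $r_n(x)$ be the probability that solution $x$ beats the best of $n$ sequential evaluations. We prove that $\|r_n\|_2\le 9/(4n)$ in every dimension. The order is attained under a Gaussian prior, and the corresponding worst case for pure random search is $n^{-1/2}$. We then find the best possible guarantee among all sampling densities that are functions of the current probability of improvement. The minimax order of $\|r_n\|_m$ over all priors is $n^{-1}$ for $1\le m<3$, $n^{-1}(\log n)^{1/3}$ for $m=3$, and $n^{-3/m}$ for $m>3$. Proportional sampling is therefore minimax optimal in order exactly when $m\le2$.

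## 1 INTRODUCTION

Several random search algorithms build their sampling distributions from the probability of improvement, a criterion that goes back to Kushner (1964). The Gaussian process-based search (GPS) of Sun et al. (2011) normalizes this probability into a density. Its global convergence was studied further by Sun et al. (2014) and Sun et al. (2018). Wang et al. (2025) obtained a dimension-dependent rate for noisy problems, using smooth Gaussian processes and densities that are bounded away from zero. Distributions of the same form appear in generative design. There, Steinberg et al. (2025) and Oliveira et al. (2025) study how well a learned distribution approaches its target.

The case for normalizing is that it balances exploitation against exploration without tuning. Sun et al. (2011) motivate this with a Brownian example in which the model is exactly right. It is not clear, however, what the balance is worth even then. A solution that is likely to improve may improve by very little, so the search could conceivably be slower than uniform sampling. It is also not clear why the probability itself, and not its square or some other function of it, should be normalized.

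In this paper we answer both questions in the worst case over all priors, for noise-free evaluations and exact posterior probabilities. Our performance measure is $r_n(x)$, the probability that $x$ is better than everything found in $n$ evaluations. Its $L^1$ norm is the expected fraction of the feasible region that beats the incumbent. Higher norms also detect small promising regions that have been neglected. Table 1 collects the results.

Table 1: Exact order of the supremum of $\|r_n\|_m$ over all feasible sets and priors, with one evaluation per iteration. Constants depend only on $m$.

| Sampling density | $1\le m\le2$ | $2<m<3$ | $m=3$ | $m>3$ |
|---|---|---|---|---|
| Uniform | $n^{-1/m}$ | $n^{-1/m}$ | $n^{-1/3}$ | $n^{-1/m}$ |
| Proportional to the probability of improvement | $n^{-1}$ | $n^{-2/m}$ | $n^{-2/3}$ | $n^{-2/m}$ |
| Best function of the probability of improvement | $n^{-1}$ | $n^{-1}$ | $n^{-1}(\log n)^{1/3}$ | $n^{-3/m}$ |

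For example, suppose that a region of relative size $\varepsilon$ is known to be optimal. To reach the optimal value with probability one half, uniform sampling may need order $\varepsilon^{-1}$ evaluations. Proportional sampling needs $O(\varepsilon^{-1/2})$, and a cubic rule needs $O(\varepsilon^{-1/3})$. No function of the probability of improvement can guarantee a smaller order.

The closest results that hold uniformly over priors concern other algorithms. Wüthrich et al. (2021) bound the regret of expected improvement and upper confidence bound policies over all centered Gaussian priors on a finite set. Russo and Van Roy (2016) analyze Thompson sampling under general priors, and we borrow their idea of relating current loss to one-step progress through the Cauchy–Schwarz inequality. Measuring progress by the volume of the improving set comes from pure adaptive search (Zabinsky and Smith 1992). Filtering random proposals by a posterior probability has a precedent in query by committee (Freund et al. 1997). To our knowledge, the last two rows of Table 1 are new.

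Our model includes the Brownian example and the noise-free kriging-based search of Sun et al. (2011), provided that the objective is drawn from the prior. It does not include their fast Gaussian process, which is not a posterior. Our bounds also do not replace the faster rates available under smoothness assumptions, such as those of Bull (2011).

Section 2 sets up the model and explains the exponents informally. Section 3 bounds the progress made by a sampling distribution. Section 4 analyzes two algorithms, and Section 5 gives the examples that match the bounds.

## 2 DESIRED GUARANTEES OF SAMPLING DISTRIBUTIONS

We consider the problem of maximizing $g(x)$ over $x\in\Theta$, where $\Theta$ is a finite set or a compact subset of $\mathbb R^d$ with positive volume. Let $\mu$ be the uniform probability measure on $\Theta$. All densities and norms are taken with respect to $\mu$.

### 2.1 Model and Performance Measure

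**Assumption 1** The objective $g$ is a jointly measurable random real function. Its law, called the prior, is known to the algorithm. Evaluations are noise-free.

Assumption 1 is in force throughout. Each iteration evaluates $s$ solutions. Let $\mathcal F_k$ be the history after $k$ iterations, and write $E_k$ for expectation given $\mathcal F_k$. Let $g_k^*$ be the best value found, with $g_0^*=-\infty$. Define

$$I_k=\{x:g(x)>g_k^*\},\qquad p_k(x)=\Pr\{x\in I_k\mid\mathcal F_k\},\qquad r_k(x)=\Pr\{x\in I_k\},$$

where we take a jointly measurable version of $p_k$. Also define

$$V_k=\mu(I_k),\qquad Z_k=\int p_k\,d\mu=E_kV_k,\qquad b_k=EV_k=\|r_k\|_1 .$$

Given $\mathcal F_k$, the next $s$ solutions are drawn from an $\mathcal F_k$-measurable density $f_k$, independently of each other and of $g$.

We call an algorithm an *improvement rule* if $f_k(x)=\psi_k(p_k(x))$. The function $\psi_k\ge0$ need not be monotone, and it may depend on the history, the prior and the budget. The only restriction is that solutions with the same current probability of improvement are treated alike. Since $p_0\equiv1$, the first iteration of an improvement rule is uniform.

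To interpret the norms of $r_k$, let a competitor draw $X$ independently from a density $h$, which may be tailored to the prior. Then

$$\Pr\{g(X)>g_k^*\}=\int r_kh\,d\mu\le\|r_k\|_m\|h\|_{m'},\qquad \frac1m+\frac1{m'}=1, \tag{1}$$

and $\|r_k\|_m$ is the smallest constant that works for every $h$. Larger $m$ thus gives protection against more concentrated competitors.

### 2.2 Idea of the Analysis

The following calculation is informal and is not used in the proofs. Suppose that $\Theta$ has $N$ solutions. One of them, $x^\circ$, is known to be optimal, and the others have independent values from a common continuous distribution. After $k$ evaluations an ordinary solution improves with probability about $1/k$. Proportional sampling therefore selects $x^\circ$ with probability about $k/N$, and it needs about $N^{1/2}$ evaluations. Sampling in proportion to $p_k^\kappa$ reduces this to about $N^{1/(\kappa+1)}$.

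It may seem that $\kappa$ should be as large as possible. However, a prior can supply decoys, which are certain to improve on the incumbent but improve only slightly. A group of $n$ decoys hides $x^\circ$ for one iteration, up to a probability of about $1/n$. If each decoy reveals the next group, then $n^2$ decoys hide $x^\circ$ for $n$ iterations. Blind draws are unlikely to skip ahead in this chain when $N$ is of order $n^3$. This suggests a barrier at $N^{1/3}$.

## 3 PROGRESS MADE BY A SAMPLING DISTRIBUTION

In this section we record an elementary fact about ranks and derive two inequalities from it.

### 3.1 Ranks

Fix a realization of $g$, a finite measure $\nu$, and a set $A$ with $U=\nu(A)$. For $x\in A$ let

$$R(x)=\nu\{y\in A:g(y)>g(x)\},\qquad R^+(x)=\nu\{y\in A:g(y)\ge g(x)\}.$$

Suppose that $U>0$, that $X$ is drawn from $\nu/U$ on $A$, and that $W$ is an independent uniform variable on $[0,1]$. By the probability integral transform, $R(X)+W(R^+(X)-R(X))$ is uniform on $[0,U]$. Hence, for every nonincreasing $\phi\ge0$,

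$$\int_A\phi(R^+)\,d\nu\le\int_0^U\phi(u)\,du\le\int_A\phi(R)\,d\nu. \tag{2}$$

Take $\nu=\mu$ and $A=\Theta$. Then $\mu\{R\le u\}\ge u$, and $V_k>u$ is possible only if no evaluated solution lies in $\{R\le u\}$. Therefore

$$f_0,\dots,f_{k-1}\ge\gamma>0\quad\Longrightarrow\quad b_k\le\int_0^1(1-\gamma u)^{ks}\,du\le\frac1{\gamma(ks+1)}. \tag{3}$$

For uniform sampling with $s=1$, this gives $\|r_n\|_m^m\le b_n\le1/(n+1)$. Conversely, uniform sampling misses a unique optimum among $2n$ solutions with probability at least $1/2$. This proves the first row of Table 1.

### 3.2 A Bound in Terms of Normalizing Constants

The first inequality says that a search whose normalizing constants are small must have a good incumbent.

**Proposition 1** Let $\kappa>0$ and $m=\kappa+1$. Suppose that $Y_jf_j\ge p_j^\kappa$ for all $j<k$, where $Y_j\ge0$ is $\mathcal F_j$-measurable and $y_j=EY_j\in(0,\infty)$. Then

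$$\|r_k\|_m\le2\left(\frac{2}{s\sum_{j<k}1/y_j}\right)^{1/m}.$$

*Proof.* Fix $h\ge0$ with $\int h^{1+1/\kappa}d\mu=1$. Put $d\nu=h\,d\mu$ and $a_j=E\nu(I_j)$. By duality it suffices to bound $a_k$.

Fix $\theta>0$ and $j<k$. Let $B=\{x:p_j(x)^\kappa\ge\theta^\kappa h(x)\}$, which is determined by $\mathcal F_j$. Then

$$E_j\nu(I_j\setminus B)=\int_{\Theta\setminus B}p_jh\,d\mu\le\theta\int h^{1+1/\kappa}d\mu=\theta.$$

Thus $A=I_j\cap B$ and $U=\nu(A)$ satisfy $EU\ge a_j-\theta$.

On the event $Y_j=0$ we have $U=0$ almost surely, and the ratios below are read as zero. Otherwise put $\beta=s\theta^\kappa/Y_j$, so that $sf_j\ge\beta h$ on $B$. Condition on $\mathcal F_j$ and $g$. A solution $x\in A$ remains in $I_{j+1}$ only if no new solution falls in $\{y\in A:g(y)\ge g(x)\}$. This has probability at most $e^{-\beta R^+(x)}$. By (2) and the inequality $1-e^{-z}\le2z/(2+z)$, the expected $\nu$-mass removed from $A$ is at least

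$$U-\int_0^Ue^{-\beta u}du\ge\frac{U^2}{2/\beta+U}.$$

Let $c_j=2y_j/(s\theta^\kappa)$. Taking expectations and applying the Cauchy–Schwarz inequality gives

$$a_j-a_{j+1}\ge\frac{(EU)^2}{c_j+EU}.$$

Suppose that $a_k>\theta$. Then $d_j=a_j-\theta>0$ for all $j\le k$. Since $u^2/(c_j+u)$ increases in $u$, we obtain $d_{j+1}\le d_jc_j/(c_j+d_j)$, that is, $1/d_{j+1}\ge1/d_j+1/c_j$. Summing over $j$ shows that

$$a_k\le\theta+\frac{2}{s\theta^\kappa\sum_{j<k}1/y_j}.$$

This also holds if $a_k\le\theta$. Choosing $\theta$ to make the two terms equal completes the proof. ∎

### 3.3 A One-Step Inequality

For sequential proportional sampling, a direct argument gives better constants.

**Proposition 2** Let $s=1$ and $Z_kf_k=p_k$. Let $d\nu=h\,d\mu$ with $h\ge0$ and $\|h\|_2=1$, and put $U_k=\nu(I_k)$. For every bounded nondecreasing $F$ on $[0,1]$,

$$Z_k\,E_k[F(U_k)-F(U_{k+1})]\ge\left(E_k\int_0^{U_k}\sqrt{F(U_k)-F(u)}\,du\right)^2.$$

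*Proof.* Define $R$ with $A=I_k$. Let $D(x)=F(U_k)-F(R(x))$ for $x\in I_k$, and $D(x)=0$ otherwise. Evaluating $x$ decreases $F(U_k)$ by exactly $D(x)$, so the left side equals $\int p_k\,E_kD\,d\mu$.

Because $D(x)$ vanishes unless $x\in I_k$, the Cauchy–Schwarz inequality gives $p_k(x)E_kD(x)\ge(E_k\sqrt{D(x)})^2$. A second application, now over $\Theta$, gives

$$\int(E_k\sqrt D)^2d\mu\ge\left(\int h\,E_k\sqrt D\,d\mu\right)^2=\left(E_k\int_{I_k}\sqrt D\,d\nu\right)^2.$$

The claim follows from the right inequality in (2). ∎

## 4 SEARCH ALGORITHMS AND THEIR RATES

We first analyze the sampling distribution of GPS and then a modification that is optimal among improvement rules.

### 4.1 Proportional Search

**Proportional Search Algorithm**

**Step 0.** Set $k=0$.

**Step 1.** Compute $p_k$ and set $f_k=p_k/Z_k$. If $Z_k=0$, set $f_k\equiv1$.

**Step 2.** Draw $s$ solutions from $f_k$ and evaluate them. Increase $k$ by one and return to Step 1.

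**Theorem 1** Under Assumption 1, proportional search has the following properties for every prior.

(a) For every $s\ge1$ and $k\ge2$, $\;\|r_k\|_2\le20/(ks)$.

(b) If $s=1$, then $\|r_n\|_2\le9/(4n)$ for all $n\ge1$.

(c) If $s=1$, then $\sum_{k=0}^{n-1}EV_k\le(4/\pi)\log n+2$ for all $n\ge1$.

*Proof.* In (a) and (b) we may assume that the expectations appearing in denominators are positive, since otherwise the quantity to be bounded is zero.

(a) Let $S_k=\sum_{j<k}1/b_j$. Proposition 1 with $\kappa=1$ and $Y_j=Z_j$ gives

$$b_k\le\|r_k\|_2\le\sqrt{8/(sS_k)}. \tag{4}$$

Hence $S_{k+1}\ge S_k+\sqrt{sS_k/8}$. We claim that $S_k\ge sk^2/50$ for $k\ge2$. The first iteration is uniform, so (3) gives $S_2\ge1/b_1\ge s$. If the claim holds for some $k\ge2$, then

$$S_{k+1}\ge s\left(\frac{k^2}{50}+\frac k{20}\right)\ge\frac{s(k+1)^2}{50}.$$

Substituting the claim into (4) proves (a).

(b) Apply Proposition 2 with $F(u)=u$. The inner integral is $\frac23U_k^{3/2}$. With $a_k=EU_k$, the inequalities of Jensen and Hölder give

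$$a_k-a_{k+1}\ge\frac49E\frac{(E_kU_k)^3}{Z_k}\ge\frac49\,\frac{a_k^3}{b_k}. \tag{5}$$

For $h\equiv1$ we have $a_k=b_k$. Then (5) implies $1/b_{k+1}\ge1/b_k+4/9$, and so

$$1/b_k\ge1+4k/9. \tag{6}$$

For general $h$, convexity of $a\mapsto a^{-2}$ and (5) imply $a_{k+1}^{-2}\ge a_k^{-2}+8/(9b_k)$. By (6),

$$a_n^{-2}\ge\frac89n+\frac{16}{81}n(n-1)\ge\frac{16}{81}n^2.$$

Taking the supremum over $h$ proves (b).

(c) Apply Proposition 2 with $h\equiv1$ and $F(u)=\log\max\{u,\delta\}$, where $\delta=1/n$. For $U>\delta$, subadditivity of the square root gives

$$\int_0^U\sqrt{F(U)-F(u)}\,du\ge\int_0^U\sqrt{\log(U/u)}\,du-\int_0^\delta\sqrt{\log(\delta/u)}\,du=\frac{\sqrt\pi}2(U-\delta).$$

The resulting lower bound is trivial for $U\le\delta$. Therefore, when $Z_k>0$,

$$E_k[F(V_k)-F(V_{k+1})]\ge\frac\pi4\,\frac{(Z_k-\delta)_+^2}{Z_k}\ge\frac\pi4(Z_k-2\delta).$$

The outer inequality also holds when $Z_k=0$. Take expectations and sum over $k<n$. The left side sums to at most $\log n$, which proves (c). ∎

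For pure random search on an objective whose level sets have measure zero, the sum in (c) is $\log n+O(1)$. In this cumulative sense, proportional search with a correct model asymptotically loses at most a factor $4/\pi\approx1.27$. We do not claim that the constants in Theorem 1 are optimal.

Part (b) shows what can be gained. Combined with (1), it says that a draw from any density $h$ beats the incumbent with probability at most $9\|h\|_2/(4n)$. On a finite set it has the following consequence.

**Corollary 1** Let $s=1$ and $|\Theta|=N$. If a fixed set $S$ contains an optimal solution with prior probability at least $1-\alpha$, then proportional search satisfies

$$\Pr\{g_n^*<\max g\}\le\alpha+\frac{9\sqrt{N|S|}}{4n}.$$

*Proof.* The probability is at most $\alpha+\sum_{x\in S}r_n(x)$, and this sum is at most $\sqrt{N|S|}\,\|r_n\|_2$. ∎

The required budget is thus at most a constant times the geometric mean of the sizes of $\Theta$ and of any credible shortlist. The algorithm does not have to be told the shortlist.

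**Remark 1** Sun et al. (2011) sample $f_k$ by acceptance–rejection. Suppose that uniform proposals are accepted with probability $cp_k(x)$ for some $c\le2$. By (6) and Jensen's inequality, $n$ sequential evaluations then require at least $\sum_{k<n}1/(2b_k)\ge n^2/9$ proposals in expectation. This quadratic cost arises under every correct prior.

### 4.2 Power Search

Let $s=1$, fix $m>1$, and put $\kappa=m-1$.

**Power Search Algorithm**

**Step 0.** Set $k=0$.

**Step 1.** Compute $Q_k=\int p_k^\kappa d\mu$ and set $f_k=\frac12+\frac12p_k^\kappa/Q_k$. If $Q_k=0$, set $f_k\equiv1$.

**Step 2.** Draw one solution from $f_k$ and evaluate it. Increase $k$ by one and return to Step 1.

This is an improvement rule, and it does not use the budget. To state its rate, define

$$\rho_m(n)=\left(\frac{\Lambda_m(n)}{n^3}\right)^{1/m},\qquad
\Lambda_m(n)=\begin{cases}n^{3-m},&1\le m<3,\\ \log n,&m=3,\\ 1,&m>3.\end{cases}$$

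**Theorem 2** Under Assumption 1, power search with $\kappa=m-1>0$ satisfies $\|r_n\|_m\le C_m\rho_m(n)$ for every prior and every $n\ge2$. The constant $C_m$ depends only on $m$.

*Proof.* We show that $Q_k$ cannot be large unless $V_k$ falls quickly, and then apply Proposition 1.

Fix $k$ with $Q_k>0$. For $0<t<1$ define

$$w(t)=\int_{\{p_k>t\}}p_k\,d\mu,\qquad H=\int_0^1\kappa t^{\kappa-1}w(t)^2dt.$$

Evaluating $x$ decreases $V_k$ by $D(x)=\mu\{y\in I_k:g(y)\le g(x)\}$. Let $A_t=I_k\cap\{p_k>t\}$, so that $E_k\mu(A_t)=w(t)$. By symmetry in $x$ and $y$, we have $\int_{A_t}D\,d\mu\ge\mu(A_t)^2/2$. Writing $p_k^\kappa=\int_0^{p_k}\kappa t^{\kappa-1}dt$ and using Jensen's inequality, we obtain

$$E_k[V_k-V_{k+1}]\ge\frac1{2Q_k}\int p_k^\kappa\,E_kD\,d\mu\ge\frac H{4Q_k}. \tag{7}$$

Let $\ell=\lfloor n/2\rfloor$, $\delta=1/\ell$, and $L=\int_\delta^1\kappa t^{\kappa-3}dt$. Since $\mu\{p_k>t\}\le\min\{1,w(t)/t\}$, the Cauchy–Schwarz inequality gives

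$$Q_k=\int_0^1\kappa t^{\kappa-1}\mu\{p_k>t\}\,dt\le\delta^\kappa+\sqrt{HL}.$$

Thus $HL/Q_k\ge(Q_k-\delta^\kappa)_+^2/Q_k\ge Q_k-2\delta^\kappa$. Together with (7), this yields

$$Q_k\le2\delta^\kappa+4L\,E_k[V_k-V_{k+1}],$$

which also holds when $Q_k=0$.

By (3), $b_\ell\le2/\ell$. Moreover, both $\ell^{2-\kappa}$ and $L$ are $O(\Lambda_m(n))$. Hence

$$\sum_{k=\ell}^{2\ell-1}EQ_k\le2\ell^{1-\kappa}+\frac{8L}\ell=O\!\left(\frac{\Lambda_m(n)}n\right),$$

with a constant that depends only on $m$.

If $EQ_k=0$ for some $k<n$, then $\|r_n\|_m=0$. Otherwise Proposition 1 applies with $Y_k=2Q_k$, and

$$\sum_{k<n}\frac1{y_k}\ge\frac{\ell^2}{2\sum_{k=\ell}^{2\ell-1}EQ_k}\ge\frac{c_m'\,n^3}{\Lambda_m(n)}$$

for some $c_m'>0$. This proves the theorem. ∎

For $m=1$, uniform sampling attains $\rho_1(n)=1/n$ by (3).

**Remark 2** Suppose that a fixed set $S$ with $\mu(S)=\varepsilon$ almost surely consists of optimal solutions. Then $\Pr\{g_n^*<\max g\}\le\varepsilon^{-1/m}\|r_n\|_m$. Theorem 1 gives the budget $O(\varepsilon^{-1/2})$ stated in Section 1. Theorem 2 with $m=4$, which is the cubic rule, gives $O(\varepsilon^{-1/3})$.

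## 5 WORST-CASE EXAMPLES

In this section $s=1$. We give two examples, which show that the orders in Section 4 cannot be improved.

### 5.1 A Gaussian Example for Proportional Search

**Theorem 3** For every $n\ge1$ there is a finite set $\Theta$ and a Gaussian prior with independent coordinates under which proportional search satisfies

$$\|r_n\|_m\ge\max\left\{\frac1{10n},\ \frac12(17n^2)^{-1/m}\right\}\qquad\text{for all }m\ge1.$$

*Proof.* Let $\Theta$ have $N=17n^2$ solutions, and let $\bar\Phi$ be the standard normal tail function. One solution $x^\circ$ has the deterministic value $v$, where $\bar\Phi(v)=1/(100N)$. The others have independent standard normal values. Thus $x^\circ$ is optimal with probability at least $0.99$.

Call the state after $k$ evaluations *slow* if $x^\circ$ is unvisited and $\bar\Phi(g_k^*)\ge1/(4n)$. The initial state is slow. In a slow state with $k<n$, at least $16n^2$ other solutions are unvisited, and each has $p_k\ge1/(4n)$. The next draw therefore selects $x^\circ$ with probability at most $1/(4n)$. It produces a normal value whose tail probability is below $1/(4n)$ with probability at most $1/(4n)$.

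Hence the state after $n$ evaluations is slow with probability at least $1/2$. In that case $g_n^*<v$, so $r_n(x^\circ)\ge1/2$, which gives the second bound. In the same case at least $15n^2$ solutions have $p_n\ge1/(4n)$. Therefore $\|r_n\|_m\ge b_n\ge\frac12\cdot\frac{15}{17}\cdot\frac1{4n}\ge\frac1{10n}$. ∎

We have $\|r_n\|_m\le\|r_n\|_2$ for $m\le2$ and $\|r_n\|_m^m\le\|r_n\|_2^2$ for $m\ge2$. Theorems 1(b) and 3 therefore prove the second row of Table 1. The example also shows that the factor $\sqrt N$ in Corollary 1 is needed, even for a shortlist with one element.

### 5.2 One Example for All Improvement Rules

The next example places decoys at every dyadic value of the probability of improvement at once. It uses two familiar devices: observations that reveal other parts of the problem, as in the examples of Russo and Van Roy (2018), and a Whitney decomposition into dyadic intervals.

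**Theorem 4** For every $n\ge2$ there is a finite set $\Theta$ and a prior under which every improvement rule satisfies

$$\|r_n\|_m\ge c_m\rho_m(n)\qquad\text{for all }m\ge1,$$

where $c_m>0$ depends only on $m$. Moreover, a fixed set of relative size at least $1/(4(64n)^3)$ almost surely consists of optimal solutions. Yet every improvement rule misses the optimal value in its first $n$ evaluations with probability at least $1/2$.

*Proof.* **Blocks.** Choose $J$ so that $M=2^J$ satisfies $32n\le M<64n$. For $0\le j\le J$, a *block of height $j$* is a subset of $\{1,\dots,4M\}$ of the form $\{a2^j+1,\dots,(a+1)2^j\}$ with $a$ an integer. For $0\le i\le4M$, let $\mathcal W_i$ consist of the blocks that are maximal under inclusion among those satisfying $\min B\ge i+|B|$. These blocks partition $\{i+1,\dots,4M\}$ and have three properties.

i. If $i'\le i$, every block of $\mathcal W_i$ lies inside a block of $\mathcal W_{i'}$. This holds because the defining inequality is weaker for $i'$.

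ii. If $i\le M$, then $\mathcal W_i$ contains a block of every height. Indeed, the first block $B$ of height $j$ with $\min B\ge i+2^j$ has $\min B<i+2^{j+1}$. It lies within $\{1,\dots,4M\}$, and every larger block containing it violates the defining inequality.

iii. A block $B\in\mathcal W_i$ of height $j$ has $\max B\le i+4\cdot2^j$. This is immediate for $j=J$. For $j<J$, the block of height $j+1$ containing $B$ violates the defining inequality, so it starts before $i+2^{j+1}$.

**The prior.** Let $\Theta$ consist of $N_0$ *ordinary* solutions and disjoint sets $T_0,\dots,T_J$ of *special* solutions, where

$$|T_j|=\tfrac12\,8^{j-J}N_0 .$$

The integer $N_0$ is a large multiple of $2\cdot8^J$, to be fixed below. Note that $|\Theta|\le2N_0$. The following random choices are independent across solutions.

Each ordinary solution draws a decreasing chain of blocks. The chain starts at one of the four blocks of height $J$, chosen uniformly. At a block of positive height it stops with probability $1/2$, and otherwise it moves to a uniformly chosen half of that block. The solution has *level* $i$ if its chain reaches $\{i\}$, and level $0$ if the chain stops at a positive height. Let $K_B$ be the set of ordinary solutions whose chains contain $B$. If $B$ has height $j$, then

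$$\Pr\{x\in K_B\}=4^{j-J-1},\qquad\Pr\{x\text{ has positive level}\mid x\in K_B\}=2^{-j}.$$

Each solution in $T_j$ is a *winner* with probability $2^{-j}$, and otherwise has level $0$.

Winners have value $4M+1$. Every solution of level $i$ has value $i+\xi_i$, where $\xi_i\in[0,1)$ is a one-to-one encoding of the family $(K_B)_{B\in\mathcal W_i}$. Such an encoding exists because the family has finitely many possible values.

Let $G$ be the event that every $T_j$ contains at least $2^{-j-1}|T_j|$ winners, and that every block $B$, of any height $j$, satisfies

$$|K_B|\ge n+\tfrac18\,4^{j-J}N_0. \tag{8}$$

By the law of large numbers, we can fix $N_0$ so that $\Pr\{G\}\ge3/4$.

**The posterior.** Consider a history of $k\ge1$ evaluations that contains no winner and whose highest level is $i$. It reveals the sets $K_B$ for $B\in\mathcal W_i$.

Truncate the chain of each unvisited ordinary solution when it enters a block of $\mathcal W_i$. By property i, these truncated chains and the random choices of the visited solutions determine all observed values. Therefore the continuations of the truncated chains, and the winner indicators of the unvisited special solutions, retain their prior laws.

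An ordinary solution has level above $i$ only if its chain enters a block of $\mathcal W_i$. It follows that $p_k(x)=2^{-j}$ if $x$ is unvisited and belongs either to $T_j$ or to some $K_B$ with $B\in\mathcal W_i$ of height $j$. For all other solutions, $p_k(x)=0$.

**One iteration.** Call a history *regular* if it contains no winner, its highest level $i$ is at most $M$, and (8) holds for all $B\in\mathcal W_i$. Regularity is determined by the history.

An improvement rule in effect selects a value of $p_k$ and then samples uniformly among the solutions that have this value. Selecting the value $0$ produces neither a winner nor a higher level. Suppose that the history is regular, $k<n$, and the value $2^{-j}$ is selected. By property ii and (8), at least $\frac18 4^{j-J}N_0$ solutions have this value. The probability of evaluating a winner is thus at most

$$\frac{2^{-j}|T_j|}{\frac18 4^{j-J}N_0}=\frac4M .$$

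By property iii, the expected increase of the highest level is at most $2^{-j}\cdot4\cdot2^j=4$.

Both bounds also hold for the first evaluation, which is uniform. It is a winner with probability at most $\sum_j2^{-j}|T_j|/N_0\le1/M$, and its expected level is at most $2^{-J}\cdot4M=4$.

**Conclusion.** Stop the search after $n$ evaluations or at the first irregular history, whichever comes first. The stopped search evaluates a winner with probability at most $4n/M\le1/8$. Its highest level has expectation at most $4n$, so it exceeds $M$ with probability at most $1/8$.

If neither event occurs and $G$ holds, the search completes $n$ evaluations without a winner. This has probability at least $1/2$, and in this case every winner belongs to $I_n$. Hence

$$\sum_{x\in T_j}r_n(x)\ge2^{-j-2}|T_j|,\qquad j=0,\dots,J.$$

Applying Jensen's inequality on each $T_j$ gives

$$\|r_n\|_m^m\ge\sum_{j=0}^J\frac{|T_j|}{2N_0}\,2^{-(j+2)m}=\frac{1}{4^{m+1}M^3}\sum_{j=0}^J2^{(3-m)j}.$$

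The last sum has order $\Lambda_m(n)$, which proves the first claim. For the second claim, every solution in $T_0$ is a winner and $\mu(T_0)\ge1/(4M^3)$. ∎

Theorems 2 and 4, together with (3) for $m=1$, prove the third row of Table 1. Comparison with the second row shows that proportional search has the minimax order exactly when $m\le2$.

**Remark 3** The prior in Theorem 4 is not Gaussian. We do not know whether the same barrier holds when only Gaussian priors are allowed. The restriction to improvement rules is essential, because an algorithm that may use the identity of $T_0$ finds an optimum in one evaluation. The theorem measures what is lost by reducing the posterior to the current probability of improvement.
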